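\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\RS}{\mathrm{RS}}
\allowdisplaybreaks

\title{Breaking the Byzantine-Eavesdropper Alliance: What Is the Asymptotic Capacity of Quantum Symmetric PIR with Zero and with Vanishing Leakage?}
\author{Claude}
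\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one-round quantum symmetric private information retrieval (QSPIR) of one of $K\geq2$ messages from $N$ entangled servers. The storage is $X$-secure, $T$ servers collude, $U$ are unresponsive, $B$ are Byzantine, and a passive eavesdropper taps $E$ uplinks and $E$ downlinks. All answers, including the Byzantine ones, have prescribed dimensions. Nomeir, Aytekin and Ulukus gave achievable rates for this problem. We determine the capacity for every $K\geq2$ when $X\leq B$, and to within $2/K$ when $X>B$. We do so for static and dynamic eavesdroppers, for Byzantine servers that can or cannot pool their data, and for zero or vanishing decoding error.

Byzantine servers can relay their queries to a dynamic eavesdropper, so earlier schemes hide the index from any $E+B$ queries. We find the exact threshold that zero leakage requires; it is $\max\{T,E+B\}$ for pooling servers and a dynamic eavesdropper with $E\geq1$. Our main result is that it falls to $\max\{T,E,B\}$ if the eavesdropper may learn a vanishing number of bits about the index. All other privacy and security constraints remain perfect, and decoding can remain error-free. The scheme adds secret low-rank noise to the queries. Removing the noise costs the user a vanishing fraction of the download, while defeating it takes more qudits than the Byzantine links can carry. In particular, with vanishing leakage, static and dynamic eavesdroppers give the same asymptotic capacity.
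\end{abstract}

\section{Introduction}

\subsection{Problem Introduction and Our Contributions}
In quantum symmetric private information retrieval (QSPIR) \cite{qpir,qtpir}, a user sends classical queries to $N$ entangled servers and receives a quantum system from each. The user must recover one of $K$ messages, keep its index private, and learn nothing about the other messages. Nomeir, Aytekin and Ulukus \cite{alliance} combined $X$-secure storage, $B$ Byzantine servers, $E$ eavesdropped links, $U$ unresponsive servers and $T$-collusion in one model, called QXBEUTSPIR. They observed that two of these adversaries can help each other. An eavesdropper who reads $E$ queries can then move to the downlinks of the Byzantine servers, which relay information about their own queries. The main theorem of \cite{alliance} therefore protects the queries against $M=\max\{E+B,T\}$ servers and the storage against $H=\max\{X,B\}$ servers. In its first regime the rate is $2(N-H-M-3B-U)/N$, and two other regimes have a further penalty that depends on $E$. The later paper \cite{bspir} replaces $3B$ by $2B$, but keeps $M$ and the penalties. Neither paper gives a quantum converse.

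We determine the capacity for all $K\geq2$ when $X\leq B$, and the limit of the capacity as $K\to\infty$ for all parameters. Theorem~\ref{thm:zero} treats the zero-leakage requirement of \cite{alliance}. It removes the further penalties, finds the smallest admissible $M$ in each threat model, and supplies the converse.

Theorem~\ref{thm:van} goes beyond that converse by allowing the eavesdropper an arbitrarily small amount of information about the index. A Byzantine server may know its whole query, but it can transmit only as much as an honest answer holds. Suppose that each answer has $\ell$ qudits, and add to the queries a random matrix of rank at most $r$. The user cancels it by giving up $r$ of every $\ell$ symbols. The alliance needs on the order of $r^2$ qudits to detect the relation between its two sets of queries. A rank of order $\sqrt{\ell}$ therefore stops the relay attack at no asymptotic cost.

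As an example, let $N=14$, $X=B=1$, $T=E=6$ and $U=0$, with a dynamic eavesdropper. The last three entries below are exact capacities for every $K\geq2$.
\begin{center}
\begin{tabular}{lllc}
Result & Leakage & Error & Rate\\ \hline
\cite[Thm.~3]{alliance} & zero & zero & $4/14$\\
\cite[Cor.~3]{bspir} & zero & zero & $6/14$\\
Theorem~\ref{thm:zero} & zero & zero & $8/14$\\
Theorem~\ref{thm:van} & vanishing & zero & $10/14$\\
Theorem~\ref{thm:van} & vanishing & vanishing & $12/14$
\end{tabular}
\end{center}

\subsection{Related Work}
PIR originates in \cite{chor}, and the capacity of classical symmetric PIR (SPIR) was found in \cite{spir}. Byzantine servers and eavesdroppers were studied in \cite{banawan,ws}. In \cite{wss}, vanishing error was shown to reduce the cost of suitably limited Byzantine adversaries from $2B$ to $B$. Cross subspace alignment (CSA) was introduced for secure storage in \cite{csa} and extended to unresponsive and Byzantine servers in \cite{jiajafar}. For Byzantine servers that pool their data and try to leak it to the user, \cite{bspir} obtained the classical asymptotic capacity $1-4B/N$. We use the polynomial mask of that paper.

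On the quantum side, the $N$-sum box \cite{nsumbox} turns a pair of classical linear schemes into a quantum scheme. It was applied to eavesdropped QSPIR in \cite{eaves}. Lu and Jafar \cite{lujafar} combined CSA with CSS codes to handle unresponsive and Byzantine servers, without eavesdroppers or symmetric privacy. Our quantum encoding and zero-error decoding follow their construction. Hayashi and Song \cite{unified} related QSPIR to secret sharing with quantum shares. Our converse takes the same view. It also conditions on the storage of some servers, as in \cite{csa}, and averages entropies over subsets, as in proofs of the quantum Singleton bound \cite{ghw}.

Bounded leakage from shares is the subject of leakage-resilient secret sharing \cite{gk,bdir}, and random subspaces were used against leakage in \cite{bkkv}. The quadratic cost behind our scheme is due to Sherstov and Storozhenko \cite{rank}. They proved that distinguishing rank $r$ from larger rank, for a sum of two matrices held by different parties, takes $\Omega(r^2\log q)$ qubits of communication. Lemma~\ref{lem:rank} is a one-way, average-case form of their bound. We give a short proof, which also rests on Fourier analysis and a univariate polynomial. Our contribution in this part is to use the bound in retrieval without losing rate, zero-error decoding or perfect symmetric privacy. Unlike weakly-private retrieval \cite{weak}, where rate is traded against a fixed amount of leakage, our gain persists as the leakage tends to zero.

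\section{Problem Formulation}
All alphabets and dimensions are finite, and logarithms are in base $2$. We write $S(\cdot)$ for von Neumann entropy, $I(\cdot\,;\cdot)$ for classical or quantum mutual information, and $a^+=\max\{a,0\}$.

The messages $W_1,\ldots,W_K$, $K\geq2$, are independent and uniform on $\F^L$. Each has $\lambda=L\log q\geq1$ bits. A randomized encoder produces the classical storage $S_1,\ldots,S_N$. Any mask or common randomness given to server $n$ is counted in $S_n$. The servers also share a quantum system $\cA^{[0]}_1\cdots\cA^{[0]}_N$, in a state independent of all classical variables.

The user draws $\theta$ uniformly from $[K]$ and sends a classical query $Q_n$ to server $n$. Let $\Omega$ be the user's record, consisting of $\theta$, the private randomness and the queries. It is independent of the messages and the storage. We require
\begin{align}
I(W_{[K]};S_{\cX})&=0, \qquad |\cX|\leq X, \label{eq:sec}\\
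I(\theta;Q_{\cT})&=0, \qquad |\cT|\leq T. \label{eq:priv}
\end{align}
An honest server applies to $\cA_n^{[0]}$ a channel determined by $(S_n,Q_n)$ and returns the output $\cA_n$, which has a fixed dimension $d_n$. As in \cite{alliance}, the upload is free and all $N$ answers are counted. The rate is
\begin{align}
R=\lambda/\Delta, \qquad \Delta=\sum_{n=1}^N\log d_n .
\end{align}

An \emph{attack} consists of sets $\cU,\cB,\cE_1,\cE_2\subseteq[N]$ of sizes at most $U,B,E,E$, and a strategy for the Byzantine servers $\cB$. The answers of $\cU$ are lost, and the user notices which ones are missing. The eavesdropper obtains $Q_{\cE_1}$ and $\cA_{\cE_2}$ and sends nothing. It is \emph{static} if $\cE_1=\cE_2$ is imposed, and \emph{dynamic} otherwise. The Byzantine servers may share in advance any auxiliary state independent of the system, and the eavesdropper may hold a part $\cK$ of it. We consider two kinds of Byzantine servers.
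\begin{itemize}
\item \emph{Isolated} servers, as in the formulation of \cite{alliance}: each $n\in\cB$ applies to its own systems an arbitrary channel determined by $(S_n,Q_n)$.
\item \emph{Pooling} servers, as in \cite{bspir}: the servers in $\cB$ apply to all their systems an arbitrary joint channel determined by $(S_{\cB},Q_{\cB})$.
\end{itemize}
In both cases $\cA_n$ still has dimension $d_n$. The user obtains an estimate $\hat W$ by a measurement that depends only on $\Omega$ and $\cU$. A scheme has \emph{leakage} $\varepsilon$ and \emph{error} $\eta$ if it satisfies \eqref{eq:sec} and \eqref{eq:priv} and, under every attack,
\begin{align}
I(W_{[K]\setminus\{k\}};\cA_{[N]},Q_{[N]}\mid\theta=k)&=0, \qquad k\in[K], \label{eq:sym}\\
I(W_{[K]},\theta;Q_{\cE_1},\cA_{\cE_2},\cK)&\leq\varepsilon, \label{eq:eve}\\
\mathbb{P}(\hat W\neq W_\theta)&\leq\eta. \label{eq:err}
\end{align}

A rate is achievable if it is the limit of the rates of a sequence of schemes, in which $q$ and $L$ may vary. \emph{Zero leakage} means $\varepsilon=0$ along the sequence, and \emph{vanishing leakage} means $\varepsilon\to0$. Zero and vanishing error are defined in the same way. For each choice, the capacity $C_K$ is the supremum of the achievable rates, or $0$ if there are none. The setting of \cite{alliance} is zero leakage with zero error.

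\begin{remark}
The leakage is measured in bits and is not divided by the message length. Constraints \eqref{eq:sec}, \eqref{eq:priv} and \eqref{eq:sym} are never relaxed. The system $\cK$ does not appear in \cite{alliance}. Our schemes tolerate it and our converses do not use it, so the results hold with or without it.
\end{remark}

\begin{remark}
As in \cite{alliance}, tapping is not counted as a disturbance in \eqref{eq:err}. Since discarding systems cannot increase mutual information, we ignore $\cU$ in \eqref{eq:sym} and \eqref{eq:eve}.
\end{remark}

\section{Main Results}
Let $H=\max\{X,B\}$. Let $D=U+2B$ for zero error and $D=U+B$ for vanishing error. Define
\begin{align}
\Phi(s,D)=\frac{(N-s-D)^++(\min\{s,N-s\}-D)^+}{N}.
\end{align}
This function is non-increasing in $s$. It vanishes when $s+D\geq N$, and otherwise
\begin{align}
N\Phi(s,D)=\begin{cases}
2(N-s-D), & s\geq N/2,\\
N-2D, & D\leq s<N/2,\\
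N-s-D, & s<\min\{D,N/2\}.
\end{cases}
\end{align}
If $E=0$ or $B=0$, let $M_0=M_1=\max\{T,E\}$. Otherwise, define them by the following table.
\begin{center}
\begin{tabular}{llll}
Byzantine servers & Eavesdropper & $M_0$ & $M_1$\\ \hline
isolated & static & $\max\{T,E\}$ & $\max\{T,E\}$\\
isolated & dynamic & $\max\{T,E+\min\{E,B\}\}$ & $\max\{T,E\}$\\
pooling & static & $\max\{T,E+B-1\}$ & $\max\{T,E,B\}$\\
pooling & dynamic & $\max\{T,E+B\}$ & $\max\{T,E,B\}$
\end{tabular}
\end{center}

\begin{theorem}\label{thm:zero}
In each of the four threat models, with zero or vanishing error, the zero-leakage capacity satisfies, for every $K\geq2$,
\begin{align}\label{eq:main}
\Phi(H+M,D)\leq C_K\leq\min\Big\{\Phi(B+M,D),\ \Phi(H+M,D)+\frac2K\Big\},
\end{align}
where $M=M_0$. Hence $C_K=\Phi(B+M_0,D)$ when $X\leq B$, and $\lim_{K\to\infty}C_K=\Phi(H+M_0,D)$ for all $X$.
\end{theorem}

\begin{theorem}\label{thm:van}
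In each of the four threat models, with zero or vanishing error, the vanishing-leakage capacity satisfies \eqref{eq:main} with $M=M_1$ for every $K\geq2$. Hence $C_K=\Phi(B+M_1,D)$ when $X\leq B$, and $\lim_{K\to\infty}C_K=\Phi(H+M_1,D)$ for all $X$.

More precisely, suppose that $H+M_1+D<N$. Let $r=\lceil\sqrt{2E\ell}\,\rceil$, where $\ell\geq r+2$, and let $q\geq2N+5$ be an odd prime power. There is a scheme with $d_n=q^\ell$ and
\begin{align}\label{eq:explicit}
R\geq\Big(1-\frac{r+1}{\ell}\Big)\Phi(H+M_1,D),\qquad \varepsilon=O\Big(\frac{N\log(Kq)}{q}\Big).
\end{align}
Its error is zero for $D=U+2B$ and at most $2^N/q$ for $D=U+B$. The eavesdropper's view is exactly independent of the messages, even given $\theta$.
\end{theorem}

\begin{remark}
For fixed $\ell$ and growing $q$, the leakage in \eqref{eq:explicit} is exponentially small in the message length $\lambda$. Such a leakage can decide whether a positive rate exists. Take $X=T=E=B\geq1$, $U=0$ and $N=5B$, with a dynamic eavesdropper and zero error. The capacity is $0$ with zero leakage and $1/5$ with vanishing leakage.
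\end{remark}

\begin{remark}
Theorem~\ref{thm:zero} improves \cite{alliance} without any relaxation. Put $D=U+2B$ and $s=H+M$, with $M$ as in \cite[Thms.~2 and 3]{alliance}. Then $M\geq M_0$, where the static theorem is read for isolated servers. Multiplied by $N$, the four rates there are
\begin{align*}
2(N-s-B-D),\quad 2(N-s-B-D)-\delta,\quad N-2D-2B-E,\quad N-s-B-D,
\end{align*}
with $\delta=N+E-2s-2B$. The first two require $s+B\geq N/2$, with $\delta\leq0$ and $\delta>0$ respectively. The last two require $s+B<N/2$. When $E,B\geq1$, each of them, if positive, is strictly smaller than $N\Phi(s,D)$.
\end{remark}

\begin{remark}
In the same notation, the rates stated in the arXiv version of \cite[Cors.~2 and 3]{bspir} are
\begin{align*}
2(N-s-D),\quad 2(N-s-D)-\delta,\quad N-2D-E,\quad N-s-D.
\end{align*}
Unless both $s<N/2$ and $E<2B$, they are at most $N\Phi(s,D)$. Theorem~\ref{thm:zero} removes the term $\delta$ when $s\geq N/2$, and the term $E$ from the third rate. In the exceptional range, the printed conditions for the first two rates are too wide. For $N=20$, $X=B=2$, $T=7$, $E=1$ and $U=0$ they give $14/20$, whereas the capacity is $12/20$. Also, the static value $M=\max\{T,E\}$ used there is the zero-leakage threshold for isolated servers; for pooling servers it is $\max\{T,E+B-1\}$.
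\end{remark}

\begin{remark}
For $X>B$ and finite $K$, the bounds in \eqref{eq:main} meet when $\Phi(B+M,D)=\Phi(X+M,D)$, for example when $D\leq B+M$ and $X+M\leq N/2$. In the other cases with $X>B$, we do not determine $C_K$ exactly.
\end{remark}

\section{Preliminaries}
Matrices are written in typewriter font and column vectors in bold. The transpose of $\bm a$ is $\bm a^t$.

\subsection{Quantum Information Theory}
We use data processing, the chain rule, and the inequalities of Fano and Pinsker. We also use the following standard bounds for disjoint systems $F,F',F''$ \cite{nc}:
\begin{align}\label{eq:facts}
|S(F|F')|\leq\log\dim F,\quad I(F;F'|F'')\leq2\log\dim F,\quad S(F|F')+S(F|F'')\geq0 .
\end{align}
The last one is weak monotonicity. Let $h_2$ be the binary entropy and $g(\gamma)=(1+\gamma)h_2(\gamma/(1+\gamma))$.

\begin{lemma}[Lemma 2 in \cite{winter}]\label{lem:afw}
If two states of $FF'$ satisfy $\frac12\|\rho-\sigma\|_1\leq\gamma\leq1$, then $|S(F|F')_\rho-S(F|F')_\sigma|\leq2\gamma\log\dim F+g(\gamma)$.
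\end{lemma}

\subsection{$N$-Sum Box Abstraction}\label{sec:box}
We need only the CSS form of the $N$-sum box \cite{nsumbox,lujafar}. Fix a nontrivial additive character $\chi$ of $\F$, and let $\mathsf X(a)|c\rangle=|c+a\rangle$ and $\mathsf Z(a)|c\rangle=\chi(ac)|c\rangle$. The Weyl operators $\mathsf X(a)\mathsf Z(b)$ span all operators on a qudit, and conjugation by a uniformly random one depolarizes the qudit completely.

For distinct $\alpha_1,\ldots,\alpha_N\in\F$, let $\RS_a=\{(p(\alpha_n))_{n\in[N]}:\deg p<a\}$, with $\RS_0=\{0\}$. Let $v_n=\prod_{n'\neq n}(\alpha_n-\alpha_{n'})^{-1}$, and put
\begin{align}
|\psi_s\rangle=q^{-s/2}\sum_{\bm c\in\RS_s}|\bm c\rangle,\qquad
\mathtt W(\bm x,\bm z)=\bigotimes_{n=1}^N\mathsf X(x_n)\mathsf Z(v_nz_n).
\end{align}
The dual of $\RS_s$ is $\mathrm{diag}(v_1,\ldots,v_N)\RS_{N-s}$. Therefore $\mathtt W(\bm x,\bm z)|\psi_s\rangle$ depends, up to a phase, only on the class of $(\bm x,\bm z)$ modulo $\RS_s\times\RS_{N-s}$, and the $q^N$ classes give an orthonormal basis. A measurement in this basis returns the class.

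\section{Achievable Scheme for QXBEUTSPIR}
One scheme proves both lower bounds. For zero leakage, take $M=M_0$ and $r=0$. For vanishing leakage, take $M=M_1$ and $r=\lceil\sqrt{2E\ell}\,\rceil$. Let $\ell\geq r+2$ and $s=H+M$. We may assume $s+D<N$. Define
\begin{align}
a_1=s,\qquad a_2=\max\{s,N-s\},\qquad L_i=(N-D-a_i)^+ .
\end{align}
Then $\Lambda=L_1+L_2$ equals $N\Phi(s,D)$, and $1\leq\Lambda\leq N$. Throughout, $i\in\{1,2\}$ labels the two CSA instances and $j\in[L_i]$. Let $q\geq2N+5$ be an odd prime power, and fix distinct $\alpha_1,\ldots,\alpha_N,f_1,\ldots,f_N\in\F$.

\subsection{Storage}
For zero error, let $L=\Lambda(\ell-r)$ and $\bar W_k=W_k$. For vanishing error, let $L=\Lambda(\ell-r)-1$ and append a check symbol, $\bar W_k=(W_k,W_k^tW_k)$. Split $\bar W_k$ into $\Lambda$ pieces $\bm W_{kij}\in\F^{\ell-r}$.

Let $m=K(\ell-r)+Nr$. Form $\bm w_{ij}\in\F^m$ by stacking $\bm W_{1ij},\ldots,\bm W_{Kij}$ and $Nr$ fresh uniform \emph{dummy} symbols. With independent uniform $\bm R_{ijh}\in\F^m$, put
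\begin{align}
\bm\sigma_{ij}(x)=\bm w_{ij}+\sum_{h=1}^{H}(f_j-x)^h\bm R_{ijh}.
\end{align}
The masks $\bm z_1(x)$ and $\bm z_2(x)$ are independent uniform polynomials of degree less than $s$ with coefficients in $\F^\ell$. Both are used even if $L_2=0$. The storage $S_n$ consists of all $\bm\sigma_{ij}(\alpha_n)$ and $\bm z_i(\alpha_n)$.

\subsection{Queries}
Let $\mathtt J_\theta$ be the $\ell\times m$ matrix that selects the $\theta$th piece and appends $r$ zeros to it. The user draws independent uniform polynomials $\mathtt Z_{ij}(x)$ of degree less than $M$ with coefficients in $\F^{\ell\times m}$. Independently, the user draws $\mathtt G\in\F^{\ell\times r}$ and $\mathtt V_{nij}\in\F^{r\times m}$ uniformly, conditioned on the following event:
\begin{itemize}
\item[(G1)] the last $r$ rows of $\mathtt G$ form an invertible matrix, and
\item[(G2)] for each $(i,j)$, the last $Nr$ columns of $\mathtt V_{1ij},\ldots,\mathtt V_{Nij}$, stacked vertically, form an invertible $Nr\times Nr$ matrix.
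\end{itemize}
Both conditions are void for $r=0$. A uniform square matrix is singular with probability at most $1/(q-1)$. Thus the event that we exclude has probability at most $(N+1)/(q-1)$. The query $Q_n$ consists of the matrices
\begin{align}\label{eq:query}
\mathtt Q_{nij}=\mathtt Y_{nij}+\mathtt G\mathtt V_{nij},\qquad
\mathtt Y_{nij}=\frac{1}{f_j-\alpha_n}\mathtt J_\theta+\mathtt Z_{ij}(\alpha_n).
\end{align}
Here $\mathtt Y_{nij}$ is an ordinary CSA query and $\mathtt G\mathtt V_{nij}$ is the low-rank noise. Neither factor of the noise is sent to the servers. A query has $\Lambda\ell m$ symbols, so it is much longer than an answer.

\subsection{Answers}
The servers share $\ell$ copies of $|\psi_s\rangle$, and server $n$ holds the $n$th qudit of each. It computes
\begin{align}\label{eq:answer}
\bm A_n(i)=\sum_{j=1}^{L_i}\mathtt Q_{nij}\bm\sigma_{ij}(\alpha_n)+\bm z_i(\alpha_n)\in\F^\ell,\qquad i=1,2.
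\end{align}
It applies $\mathsf X(A_{n,c}(1))\mathsf Z(v_nA_{n,c}(2))$ to its $c$th qudit, for $c\in[\ell]$, and returns the $\ell$ qudits. The rate is
\begin{align}
R=\frac{L}{N\ell}\geq\Big(1-\frac{r+1}{\ell}\Big)\Phi(s,D),
\end{align}
and this lower bound tends to $\Phi(s,D)$ as $\ell\to\infty$.

\section{Decoding the Byzantine Errors}
The user replaces each missing answer by a maximally mixed state and measures each of the $\ell$ copies in the basis of Section~\ref{sec:box}. Let $\bm x=(\bm A_n(i))_{n,i}$ be the vector of the values \eqref{eq:answer}, including those that faulty servers should have used. Let $\mathcal V=(\RS_s\times\RS_{N-s})^\ell$.

\begin{lemma}\label{lem:pauli}
The outcome is $\bm x+\bm e$ modulo $\mathcal V$, where $\bm e$ is supported on the servers $\cB\cup\cU$. Given the messages, the storage and $\Omega$, the law of $\bm e$ depends only on $(S_\cB,Q_\cB)$.
\end{lemma}

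\begin{proof}
Start from $|\psi_s\rangle^{\otimes\ell}$ and apply the Byzantine channel. Then apply the inverses of the Weyl operators that $\cB$ should have used, and depolarize the systems of $\cU$. The resulting state $\tau$ depends only on $(S_\cB,Q_\cB)$. Depolarization commutes with conjugation by Weyl operators, so the user measures $\mathtt W(\bm x)\tau\mathtt W(\bm x)^\dagger$. The outcome is therefore $\bm x$ plus the outcome for $\tau$. The Kraus operators that produce $\tau$ are linear combinations of Weyl operators supported on $\cB\cup\cU$. Hence every possible outcome for $\tau$ has a representative with this support.
\end{proof}

\begin{lemma}\label{lem:decode}
The user can decode with zero error if $D=U+2B$, and with error at most $2^N/q$ if $D=U+B$.
\end{lemma}

\begin{proof}
Let $\mathtt G_1$ be the first $\ell-r$ rows of $\mathtt G$ and $\mathtt G_2$ the last $r$ rows. By (G1), we can define $\mathtt P=[\,\mathtt I_{\ell-r}\ \ {-\mathtt G_1\mathtt G_2^{-1}}\,]$. Then $\mathtt P\mathtt G=0$ and $\mathtt P\mathtt J_\theta\bm w_{ij}=\bm W_{\theta ij}$. Choose any representative $\bm y$ of the outcome. By \eqref{eq:query}, \eqref{eq:answer} and Lemma~\ref{lem:pauli},
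\begin{align}\label{eq:code}
\mathtt P\bm y_n(i)=\sum_{j=1}^{L_i}\frac{\bm W_{\theta ij}}{f_j-\alpha_n}+\bm p_i(\alpha_n)+\mathtt P\bm e_n(i),
\end{align}
where $\deg\bm p_i<a_i$. Indeed, the interference and the mask have degree less than $s$, and the choice of representative adds a polynomial of degree less than $s$ for $i=1$ and less than $N-s$ for $i=2$.

Consider an instance with $L_i>0$, and a function $\sum_j\bm u_j/(f_j-x)+\bm p(x)$ with $\deg\bm p<a_i$. Clearing denominators gives a polynomial of degree less than $L_i+a_i=N-D$, which is zero only if $\bm p$ and all $\bm u_j$ are zero. So evaluation at any $N-D$ of the points $\alpha_n$ is a linear bijection, and evaluation at all $N$ points gives a code of distance at least $D+1$. If $D=U+2B$, this code corrects the $U$ erasures and $B$ errors in \eqref{eq:code}.

Now let $D=U+B$. For each set $\cD$ of $D$ servers, let $\phi_\cD$ be the linear map that applies $\mathtt P$, interpolates on the servers outside $\cD$, and outputs the coefficients $\bm u_j$ of the instances with $L_i>0$. Then
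\begin{align}
\phi_\cD(\bm y)=\bar W_\theta+\phi_\cD(\bm e).
\end{align}
The user outputs the message part of any candidate $\phi_\cD(\bm y)$ whose check symbol is correct. Such a candidate exists, because $\phi_\cD(\bm e)=0$ when $\cD\supseteq\cB\cup\cU$.

It remains to apply the quadratic test for additive manipulation \cite{cps,amd}. By Lemma~\ref{lem:pauli} and Lemma~\ref{lem:uniform} below, $W_\theta$ is uniform given $(\Omega,S_\cB,\bm e)$. Write $\phi_\cD(\bm e)=(\bm b,c)$. A candidate with $\bm b\neq0$ passes the test only if $2\bm b^tW_\theta+\bm b^t\bm b=c$. Since $q$ is odd, this has probability $1/q$. There are at most $2^N$ candidates.
\end{proof}

\section{Proofs}

\subsection{Storage Security, User Privacy and Symmetric Privacy}

\begin{lemma}\label{lem:uniform}
If $|\cX|\leq H$, then $S_\cX$ is uniform for every value of the messages. If $|\cT|\leq M$, then the matrices $\mathtt Y_{nij}$, $n\in\cT$, are jointly uniform for every value of $(\theta,\mathtt G,\mathtt V)$, and so is $Q_\cT$. In particular, \eqref{eq:sec} and \eqref{eq:priv} hold.
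\end{lemma}

\begin{proof}
The matrix $((f_j-\alpha_n)^h)_{n\in\cX,h\in[H]}$ is a Vandermonde matrix with nonzero row multipliers, so it has full row rank. For the masks and the queries, a uniform polynomial of degree less than $a$ takes independent uniform values at any $a$ distinct points.
\end{proof}

The noise creates a difficulty for symmetric privacy, because the last $r$ rows of the answers contain the unaligned terms $\mathtt V_{nij}\bm\sigma_{ij}(\alpha_n)$. The dummy symbols are there to hide these terms.

\begin{lemma}\label{lem:sym}
The scheme satisfies \eqref{eq:sym} under every attack.
\end{lemma}

\begin{proof}
Fix $\Omega$, with $\theta=k$, and two values of $W_{[K]}$ that have the same $W_k$. Define $\bm d_{ij}\in\F^m$ as follows. Its first $K(\ell-r)$ entries are the pieces of the second value minus those of the first. By (G2), its last $Nr$ entries can be chosen so that $\mathtt V_{nij}\bm d_{ij}=0$ for all $n$. We also have $\mathtt J_k\bm d_{ij}=0$, and hence
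\begin{align}\label{eq:shift}
\mathtt Q_{nij}\bm d_{ij}=\mathtt Z_{ij}(\alpha_n)\bm d_{ij}.
\end{align}
Let $\beta_j(x)=\prod_{b\in\cB}(x-\alpha_b)/(f_j-\alpha_b)$, and consider the translation
\begin{align}
\bm\sigma_{ij}(x)&\mapsto\bm\sigma_{ij}(x)+\beta_j(x)\bm d_{ij},\\
\bm z_i(x)&\mapsto\bm z_i(x)-\sum_{j=1}^{L_i}\beta_j(x)\mathtt Z_{ij}(x)\bm d_{ij}.
\end{align}
Given the messages, $\bm\sigma_{ij}$ is uniform among the polynomials of degree at most $H$ whose value at $f_j$ begins with the prescribed pieces. We have $\beta_j(f_j)=1$, $\deg\beta_j\leq H$ and $\deg(\beta_j\mathtt Z_{ij})<s$. So the translation carries the law of the storage under the first value to its law under the second.

The translation leaves $S_\cB$ unchanged, since $\beta_j(\alpha_b)=0$ for $b\in\cB$. By \eqref{eq:shift}, it also leaves every $\bm A_n(i)$ unchanged. These quantities and $\Omega$ determine the state of $\cA_{[N]}$. Thus, averaged over the storage randomness, this state depends on the messages only through $W_k$. The other messages are independent of $(W_k,\Omega)$, which proves \eqref{eq:sym}.
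\end{proof}

\subsection{Security Against the Alliance}
Given an attack, let $\cR$ be the set of servers whose queries can be relayed. For isolated servers, $\cR=\cB\cap\cE_2$. For pooling servers, $\cR=\cB$ if $\cB\cap\cE_2\neq\emptyset$, and $\cR=\emptyset$ otherwise. In all four models, the definitions of $M_0$ and $M_1$ give
\begin{align}\label{eq:sizes}
|\cE_1\cup\cR|\leq M_0,\qquad |\cE_1|\leq M_1,\qquad |\cR|\leq M_1 .
\end{align}

\begin{lemma}\label{lem:view}
Given the messages and $\Omega$, the state of $(\cA_{\cE_2},\cK)$ is the tensor product of the maximally mixed state of $\cA_{\cE_2\setminus\cB}$ and a state $\rho(Q_\cR)$ of $(\cA_{\cE_2\cap\cB},\cK)$. The function $\rho(\cdot)$ is determined by the attack, and the marginal of $\rho(Q_\cR)$ on $\cK$ is constant. In particular, the scheme with $M=M_0$ has zero leakage.
\end{lemma}

\begin{proof}
Condition also on all $\bm\sigma_{ij}$ and on $S_\cB$. Since $|\cE_2\cup\cB|\leq E+B\leq s$, the masks $\bm z_i(\alpha_n)$ for $n\in\cE_2\setminus\cB$ and $i=1,2$ are still independent and uniform. They depolarize the tapped honest systems completely. Operations on systems that are traced out have no effect on the rest. So the state of $(\cA_{\cE_2\cap\cB},\cK)$ depends only on $(S_\cB,Q_\cR)$. By Lemma~\ref{lem:uniform}, $S_\cB$ is uniform given the messages and $\Omega$, and averaging over it defines $\rho(Q_\cR)$. No server acts on $\cK$.

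If $M=M_0$, then $Q_{\cE_1\cup\cR}$ is independent of $(W_{[K]},\theta)$ by \eqref{eq:sizes} and Lemma~\ref{lem:uniform}. Hence the whole view is independent of $(W_{[K]},\theta)$.
\end{proof}

For $M=M_1$, the queries $Q_{\cE_1\cup\cR}$ may together reveal $\theta$. The next lemma shows that a short quantum message about a noisy matrix is almost independent of the noiseless matrix, even with prior entanglement.

\begin{lemma}[cf.~\cite{rank}]\label{lem:rank}
For $\mathtt Y\in\F^{\ell\times u}$, let $\rho_{\mathtt Y}$ be a state of $F\cK$, where $\dim F=d$. Suppose that its marginal $\kappa$ on $\cK$ does not depend on $\mathtt Y$. Let $\mathtt Y$, $\mathtt G\in\F^{\ell\times r}$ and $\mathtt V\in\F^{r\times u}$ be independent and uniform, and let $\bar\rho=\mathbb E\rho_{\mathtt Y}$. Then
\begin{align}
\mathbb E_{\mathtt Y}\big\|\mathbb E_{\mathtt G,\mathtt V}\,\rho_{\mathtt Y+\mathtt G\mathtt V}-\bar\rho\big\|_1\leq d\,q^{-r(r+1)/2}+\frac{4}{q-1}.
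\end{align}
\end{lemma}

\begin{proof}
Put $\xi(\mathtt Y)=\rho_{\mathtt Y}-\bar\rho$. Define the averaging operator $(\mathsf N\xi)(\mathtt Y)=\mathbb E\,\xi(\mathtt Y+\bm g\bm v^t)$, where $\bm g$ and $\bm v$ are independent uniform vectors. Since $\mathtt G\mathtt V$ is a sum of $r$ independent products of this form, we must bound $\mathbb E\|\mathsf N^r\xi\|_1$. We compare $\mathsf N^r$ with $\pi(\mathsf N)$, where
\begin{align}
\pi(x)=\prod_{h=1}^r(x-q^{-h}).
\end{align}
The absolute values of the coefficients of $x^r-\pi(x)$ sum to
\begin{align}
\prod_{h=1}^r(1+q^{-h})-1\leq e^{1/(q-1)}-1\leq\frac{2}{q-1}.
\end{align}
Every $\mathsf N^h\xi$ has trace norm at most $2$ at every point. Therefore
\begin{align}\label{eq:approx}
\mathbb E\|\mathsf N^r\xi\|_1\leq\mathbb E\|\pi(\mathsf N)\xi\|_1+\frac4{q-1}.
\end{align}

We bound the first term with a weighted Hilbert--Schmidt norm, as in \cite{renner}. Let $\tau=(\mathtt I_d/d)\otimes\kappa$. The average of the conjugates of $\rho_{\mathtt Y}$ by the $d^2$ Weyl operators on $F$ is $\tau$, so $\rho_{\mathtt Y}\leq d^2\tau$. For operators on the support of $\tau$, put $\|\mathtt O\|_\tau=\|\tau^{-1/4}\mathtt O\tau^{-1/4}\|_2$. H\"older's inequality gives $\|\mathtt O\|_1\leq\|\tau^{1/4}\|_4^2\|\mathtt O\|_\tau=\|\mathtt O\|_\tau$. Moreover,
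\begin{align}
\mathbb E\|\xi\|_\tau^2\leq\mathbb E\|\rho_{\mathtt Y}\|_\tau^2=\mathbb E\tr\big(\rho_{\mathtt Y}\tau^{-1/2}\rho_{\mathtt Y}\tau^{-1/2}\big)\leq d^2 .
\end{align}

For $\mathtt C\in\F^{\ell\times u}$, the character $\mathtt Y\mapsto\chi(\sum_{a,b}C_{ab}Y_{ab})$ is an eigenfunction of $\mathsf N$, with eigenvalue
\begin{align}
\mathbb E\,\chi(\bm g^t\mathtt C\bm v)=\mathbb P(\mathtt C\bm v=0)=q^{-\rank\mathtt C}.
\end{align}
The Fourier coefficient of $\xi$ at $\mathtt C=0$ vanishes. If $1\leq\rank\mathtt C\leq r$, then $\pi(q^{-\rank\mathtt C})=0$. If $\rank\mathtt C>r$, then $|\pi(q^{-\rank\mathtt C})|\leq\prod_{h=1}^rq^{-h}=q^{-r(r+1)/2}$. Parseval's identity for the Hilbert norm $\|\cdot\|_\tau$ now gives
\begin{align}
\mathbb E\|\pi(\mathsf N)\xi\|_1\leq\big(\mathbb E\|\pi(\mathsf N)\xi\|_\tau^2\big)^{1/2}\leq d\,q^{-r(r+1)/2}.
\end{align}
Together with \eqref{eq:approx}, this proves the lemma.
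\end{proof}

\begin{lemma}\label{lem:leak}
With $M=M_1$ and $r=\lceil\sqrt{2E\ell}\,\rceil$, the leakage is at most $2\gamma\log K+g(\gamma)$, where $\gamma=(N+4)/(q-1)$. Given $\theta$, the eavesdropper's view is independent of the messages.
\end{lemma}

\begin{proof}
The second claim follows from Lemma~\ref{lem:view}, so only the information about $\theta$ remains. Choose $\cE\supseteq\cE_1$ with $|\cE|=M$, and give the eavesdropper all of $Q_\cE$. Put $\cI=\cR\cap\cE$ and $\cO=\cR\setminus\cE$. If $\cO=\emptyset$, the leakage is zero by Lemmas~\ref{lem:uniform} and \ref{lem:view}. Assume $\cO\neq\emptyset$, so that $E,r\geq1$.

Fix $\theta$. Concatenate the blocks $(i,j)$ horizontally, so that \eqref{eq:query} reads $\mathtt Q_n=\mathtt Y_n+\mathtt G\mathtt V_n$. For the moment, let $\mathtt G$ and the $\mathtt V_n$ be independent and uniform, without conditioning on (G1) and (G2). Lagrange interpolation of the polynomials $\mathtt Z_{ij}$ gives fixed scalars $c_{ne}$ and fixed matrices $\mathtt D_{n,\theta}$ such that
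\begin{align}\label{eq:lagrange}
\mathtt Y_n=\sum_{e\in\cE}c_{ne}\mathtt Y_e+\mathtt D_{n,\theta},\qquad n\in\cO.
\end{align}
Hence $\mathtt Q_n=\tilde{\mathtt Y}_n+\mathtt G\tilde{\mathtt V}_n$ for $n\in\cO$, where
\begin{align}
\tilde{\mathtt Y}_n=\sum_{e\in\cE}c_{ne}\mathtt Q_e+\mathtt D_{n,\theta},\qquad
\tilde{\mathtt V}_n=\mathtt V_n-\sum_{e\in\cE}c_{ne}\mathtt V_e .
\end{align}
We need two facts about these variables. First, $\mathtt Q_\cE$ is uniform given $(\mathtt G,\mathtt V)$, so $\mathtt Q_\cE$, $\mathtt G$ and $\tilde{\mathtt V}_\cO$ are independent and uniform. Second, \eqref{eq:lagrange} shows that $(\mathtt Q_\cE,\tilde{\mathtt Y}_\cO)$ has the same law as $(\mathtt Y_\cE,\mathtt Y_\cO)$. Since $|\cR|\leq M$, the pair $(\mathtt Q_\cI,\tilde{\mathtt Y}_\cO)$ is uniform.

Let $\bar\rho(\mathtt Q_\cI)$ be the average of $\rho(\mathtt Q_\cI,\cdot)$ over a uniform second argument. Let $\omega$ be the state that consists of a uniform $\mathtt Q_\cE$ together with $\bar\rho(\mathtt Q_\cI)$. It does not depend on $\theta$. Omit the maximally mixed systems from the view. As $\tilde{\mathtt Y}_\cO$ is a function of $\mathtt Q_\cE$, the difference between the view and $\omega$ has trace norm
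\begin{align}\label{eq:dist}
\mathbb E_{\mathtt Q_\cE}\big\|\mathbb E_{\mathtt G,\tilde{\mathtt V}_\cO}\,\rho(\mathtt Q_\cI,\tilde{\mathtt Y}_\cO+\mathtt G\tilde{\mathtt V}_\cO)-\bar\rho(\mathtt Q_\cI)\big\|_1 .
\end{align}
Concatenate the matrices indexed by $\cO$ horizontally, and apply Lemma~\ref{lem:rank} for each value of $\mathtt Q_\cI$, with $F=\cA_{\cE_2\cap\cB}$. We have $d\leq q^{E\ell}$, and the integer $r(r+1)/2$ exceeds $E\ell$. So \eqref{eq:dist} is at most $5/(q-1)$.

Conditioning on (G1) and (G2) changes the law of the queries by at most $(N+1)/(q-1)$ in total variation. Thus, for every $\theta$, the actual view $\omega_\theta$ satisfies $\frac12\|\omega_\theta-\omega\|_1\leq\gamma$. Lemma~\ref{lem:afw}, applied to the entropy of $\theta$ given the view, completes the proof.
\end{proof}

Lemmas~\ref{lem:decode}--\ref{lem:leak} prove the explicit part of Theorem~\ref{thm:van}. Letting $\ell$ and $q$ grow gives the lower bounds in both theorems.

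\subsection{Converse}
Consider any scheme with leakage $\varepsilon\leq1/(2K)$ and error $\eta\leq1/2$, and now put $\gamma=\sqrt{2K\varepsilon}$. Let $M=M_0$ for zero leakage, in which case $\gamma=0$, and let $M=M_1$ for vanishing leakage. Call server $n$ \emph{active} if $d_n\geq2$. An active Byzantine server can send a classical bit of its choice.

\begin{lemma}\label{lem:queries}
If $\cT$ is a set of at most $M$ active servers, then the laws of $Q_\cT$ under any two values of $\theta$ are within total variation distance $\gamma$.
\end{lemma}

\begin{proof}
Let $Z$ be a classical variable that the eavesdropper can compute under some attack. By \eqref{eq:eve}, the law of $Z$ given $\theta=k$ has relative entropy at most $K\varepsilon$ from its unconditional law. By Pinsker's inequality, any two of these conditional laws are within $\gamma$. Taking $Z=Q_\cT$ settles the case $|\cT|\leq E$, and \eqref{eq:priv} settles the case $|\cT|\leq T$. Assume therefore that $|\cT|>\max\{T,E\}$, which forces $E,B\geq1$.

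For vanishing leakage, the servers must then be pooling, and $|\cT|\leq B$. Let $\cB=\cT$ and tap one server of $\cT$. For any set of query values, that server can send the bit that says whether $Q_\cT$ lies in the set. The claim follows by maximizing over the set.

For zero leakage, fix a value $\bar Q_\cT$ of $Q_\cT$ and a set $\cE_1\subset\cT$ of size $E$. We choose the attack as follows.
\begin{itemize}
\item Isolated and dynamic: take $\cB=\cE_2=\cT\setminus\cE_1$, of size at most $\min\{E,B\}$. Each $n\in\cB$ reports whether $Q_n=\bar Q_n$.
\item Pooling and dynamic: take $\cB=\cT\setminus\cE_1$ and $\cE_2=\{n\}$ for some $n\in\cB$. Server $n$ reports whether $Q_\cB=\bar Q_\cB$.
\item Pooling and static: take $n\in\cE_1=\cE_2$ and $\cB=(\cT\setminus\cE_1)\cup\{n\}$, of size at most $B$. Server $n$ reports whether $Q_\cB=\bar Q_\cB$.
\end{itemize}
The isolated static model does not arise, since there $M_0=\max\{T,E\}$. In each case the eavesdropper can decide whether $Q_\cT=\bar Q_\cT$. So the probability of this event does not depend on $\theta$, for every $\bar Q_\cT$.
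\end{proof}

For $\cJ\subseteq[N]$, let $\iota(\cJ)=I(W_\theta;\cA_\cJ\mid\Omega)$, evaluated when all servers are honest.

\begin{lemma}\label{lem:small}
Let $\zeta=2\gamma\lambda+g(\gamma)$. If $|\cJ|\leq B+M$, then $\iota(\cJ)\leq\zeta$. If $|\cJ|\leq X+M$, then $\iota(\cJ)\leq\zeta+2\Delta/K$.
\end{lemma}

\begin{proof}
Inactive servers contribute nothing to $\cA_\cJ$, so remove them from $\cJ$. Partition $\cJ$ into $\cX$ and $\cT$, with $|\cT|\leq M$ and with $|\cX|\leq B$ or $|\cX|\leq X$ respectively. Let
\begin{align}
\Gamma=(S_\cX,\cA^{[0]}_\cX,Q_\cT,\cA_\cT),
\end{align}
so that $\cT$ has answered and $\cX$ has not yet acted. Write $I_k$ for mutual information given $\theta=k$.

The joint state of $(W_{[K]},\Gamma)$ depends on $\Omega$ only through $Q_\cT$. Given $\Gamma$ and $\theta=k$, one can therefore sample $\Omega$ from its conditional law given $Q_\cT$, and then run the encoders of $\cX$. By data processing, $I_k(W_k;\Omega,\cA_\cJ)\leq I_k(W_k;\Gamma)$. Also, $(W_{[K]},\Gamma)$ is obtained from $Q_\cT$ by a channel that does not depend on $\theta$. Lemmas~\ref{lem:queries} and \ref{lem:afw} then give, for all $k$ and $k'$,
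\begin{align}\label{eq:switch}
I_k(W_k;\Omega,\cA_\cJ)\leq I_{k'}(W_k;\Gamma)+\zeta .
\end{align}
The average of the left side over $k$ is $\iota(\cJ)$.

Suppose that $|\cX|\leq B$, and take $k'\neq k$. Let $\rho_w$ be the state of $\Gamma$ given $\theta=k'$ and $W_k=w$. Make $\cX$ Byzantine. Let each $n\in\cX$ perform a measurement $\{\mathtt O_n,\mathtt I-\mathtt O_n\}$ on $(S_n,\cA_n^{[0]})$ and send the outcome. This is allowed even for isolated servers. By \eqref{eq:sym}, the operator
\begin{align}
\tr_{S_\cX\cA_\cX^{[0]}}\Big[\Big(\bigotimes_{n\in\cX}\mathtt O_n\otimes\mathtt I\Big)\rho_w\Big]
\end{align}
on $(Q_\cT,\cA_\cT)$ does not depend on $w$. The products $\bigotimes_n\mathtt O_n$ with $0\leq\mathtt O_n\leq\mathtt I$ span all operators on $(S_\cX,\cA^{[0]}_\cX)$. Hence $\rho_w$ does not depend on $w$, and $I_{k'}(W_k;\Gamma)=0$.

Suppose instead that $|\cX|\leq X$, and take $k'=1$ for every $k$. By \eqref{eq:sec}, $(S_\cX,\cA_\cX^{[0]},Q_\cT)$ is independent of the messages. The independence of the messages and \eqref{eq:facts} give
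\begin{align}
\sum_{k=1}^KI_1(W_k;\Gamma)\leq I_1(W_{[K]};\Gamma)=I_1(W_{[K]};\cA_\cT\mid S_\cX,\cA_\cX^{[0]},Q_\cT)\leq2\Delta .
\end{align}
In both cases, averaging \eqref{eq:switch} over $k$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:large}
If $|\cJ|=(N-D)^+$, then $\iota(\cJ)\geq(1-\eta)\lambda-h_2(\eta)$.
\end{lemma}

\begin{proof}
For vanishing error, split the complement of $\cJ$ into $\cU$ and $\cB$, and let the Byzantine servers send a fixed state. The user then decodes from $(\Omega,\cA_\cJ)$, and Fano's inequality applies.

For zero error, we use the Knill--Laflamme argument \cite{kl}. Split the complement into $\cU$, $\cB_1$ and $\cB_2$, of sizes at most $U$, $B$ and $B$. Fix a value of $\Omega$, and let $\rho_w$ be the honest state of $\cA_{[N]\setminus\cU}$ given $W_\theta=w$. For $b=1,2$, let $\mathtt O_b$ be a product of local unitaries on $\cB_b$. Applying $\mathtt O_b$ after the honest encoding is a valid attack. The same measurement decodes without error under both attacks. So for $w\neq w'$, the states $\mathtt O_1\rho_w\mathtt O_1^\dagger$ and $\mathtt O_2\rho_{w'}\mathtt O_2^\dagger$ are orthogonal, that is,
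\begin{align}
\tr\big(\rho_{w'}\,\mathtt O_2^\dagger\mathtt O_1\rho_w\mathtt O_1^\dagger\mathtt O_2\big)=0 .
\end{align}
Averaging over independent Haar-random local unitaries depolarizes $\cB_1\cup\cB_2$. This shows that the marginals of $\rho_w$ and $\rho_{w'}$ on $\cJ$ are orthogonal. Hence $\iota(\cJ)=\lambda$.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $\bar\iota(j)$ be the average of $\iota(\cJ)$ over the sets of size $j$. If $s+D<N$, then $\bar\iota(N-D)-\bar\iota(s)\leq\Phi(s,D)\Delta$.
\end{lemma}

\begin{proof}
Let $\mu(j)$ and $\nu(j)$ be the averages of $S(\cA_\cJ|\Omega)$ and $S(\cA_\cJ|\Omega,W_\theta)$ over $|\cJ|=j$, so that $\bar\iota=\mu-\nu$. Averaging the first bound in \eqref{eq:facts} over nested sets gives, for $j\leq j'$,
\begin{align}\label{eq:lip}
|\mu(j')-\mu(j)|\leq(j'-j)\frac\Delta N,\qquad|\nu(j')-\nu(j)|\leq(j'-j)\frac\Delta N .
\end{align}
If $j\leq j'\leq N-j$, apply weak monotonicity to disjoint sets of sizes $j'-j$, $j$ and $j$, for each value of $(\Omega,W_\theta)$. Averaging gives $\nu(j)\leq\nu(j')$. In particular, $\nu(\min\{s,D\})\leq\nu(N-D)$. With \eqref{eq:lip}, this yields
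\begin{align}
\nu(s)-\nu(N-D)\leq\min\{(s-D)^+,\,N-D-s\}\frac\Delta N .
\end{align}
Adding $\mu(N-D)-\mu(s)\leq(N-D-s)\Delta/N$ proves the lemma.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:zero} and \ref{thm:van}]
Let $(s,c)$ be either $(B+M,0)$ or $(X+M,2/K)$. If $s+D<N$, then Lemmas~\ref{lem:small}, \ref{lem:large} and \ref{lem:gap} give
\begin{align}\label{eq:final}
(1-\eta-2\gamma)\lambda-h_2(\eta)-g(\gamma)\leq(\Phi(s,D)+c)\Delta .
\end{align}
If $s+D\geq N$, then Lemmas~\ref{lem:small} and \ref{lem:large} apply to one and the same set of size $(N-D)^+$, and \eqref{eq:final} holds again. Since $\lambda\geq1$, the left side is $(1-o(1))\lambda$ as $\varepsilon,\eta\to0$. Therefore $C_K\leq\Phi(B+M,D)$ and $C_K\leq\Phi(X+M,D)+2/K$. As $H$ is either $B$ or $X$, the upper bound in \eqref{eq:main} follows.
\end{proof}

\end{document}
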